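# On approximability of fair $k$-means with a fixed number of disjoint groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair clustering, the share of each protected group in each cluster must lie between given bounds. Constant-factor algorithms are known when these bounds may be missed by a small additive amount. When they must hold exactly, $k$-median still has an $O(\log k)$-approximation for any fixed number of groups, but no comparable guarantee has been known for $k$-means. We show that none is possible. With four disjoint groups and points in the Euclidean plane, fair $k$-means is NP-hard to approximate within $k^{1-\epsilon}$, even if the algorithm may open any number of centers. We also give a randomized $O(k)$-approximation that meets the bounds exactly, in any metric and for any fixed number of groups. For sums of $z$-th powers of distances with $z>1$, both results hold with exponent $z-1$. Under the exponential time hypothesis, they match up to a polylogarithmic factor.

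## 1 Introduction

When a clustering determines how people are treated, its clusters are often required to reflect the composition of the population. Chierichetti et al. (2017) formalized this requirement for two groups. Bera et al. (2019) and Bercea et al. (2019) extended it to the model that is now standard, in which each group has a lower and an upper bound on its share of every cluster. Their algorithms come within a constant factor of the optimal cost, but the returned clusters may violate the bounds.

Dai et al. (2022) identify the best polynomial-time ratio *without* violation as one of the main open questions in the area. They obtain $O(\log k)$ for $k$-median when the number of groups is fixed, as it is in most applications. In this paper, we answer the question, up to lower-order factors, for $k$-means and every other power $z>1$, for every fixed number of groups from four upward. The answer is polynomial in $k$.

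### 1.1 Problem setting and applications

We are given $n$ points, divided into $\ell$ disjoint groups. We seek at most $k$ clusters that respect the bounds and minimize the sum of the $z$-th powers of the distances to their centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means.

Exact compliance matters most for small groups. If a rule allows a cluster one or two members of some group, then an additive error of one is as large as the quota. Small groups are also the source of our lower bound, through the following effect.

**Example 1.1.** Suppose that clusters sit at positions $0,1,\dots,L$ on a line. The first has one red point too many, and only the last has room for another. Sending the extra point to the last cluster costs $L^z$. If every position holds a red point, each cluster can instead hand one red point to its right neighbor. This relay produces the same counts at cost $L$.

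For $z=1$ the relay gains nothing. For $z>1$ it gains a factor $L^{z-1}$, and only groups that are present along the line can use it. Thus, different groups can experience very different geometries in the same data set.

### 1.2 Contributions and results

We make two contributions.

First, in Sections 3.1 and 3.2, we construct planar instances with four groups. Two groups can be relayed along the rows of a grid, and a third along its columns. Rounding effects in the bounds couple the rows to the columns. This yields NP-hardness of approximation within $k^{z-1-\epsilon}$, and hardness within $k^{z-1}/\operatorname{polylog}k$ under the exponential time hypothesis (Theorem 4.1). With five groups, upper bounds alone suffice (Corollary 4.2).

Second, in Section 3.3, we give an $O(k^{z-1})$-approximation that is polynomial for fixed $\ell$ and never violates a bound (Theorem 4.2). It uses a random tree embedding that preserves $z$-th powers of distances within this factor in expectation.

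Section 5 lists the cases that our results leave open. The technical lemmas are proved in the supplement at the end.

### 1.3 Related results

For general bounds on disjoint groups, Bercea et al. (2019) and Bera et al. (2019) give constant-factor algorithms with a constant additive violation. Ahmadian et al. (2019) do so for $k$-center with upper bounds only. Cheng et al. (2026) obtain the ratio $3+\epsilon$ for fair $k$-means by way of the fair assignment linear program, in which a point may be split among clusters.

Algorithms without violation need more time or more structure. Bandyapadhyay et al. (2021) achieve a constant ratio in time $(k\ell)^{O(k\ell)}n^{O(1)}$. Constant ratios in polynomial time are known when all groups must be equally represented (Böhm et al., 2020). Bandyapadhyay et al. (2024) and Vakilian (2026) study pairwise fairness, in which one parameter limits the ratio between any two groups. The work closest to our algorithm is that of Dai et al. (2022), who treat $z=1$. We follow their plan of consolidating points, embedding into a tree, and running a dynamic program. Only the embedding is different.

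On the hardness side, Bandyapadhyay et al. (2024) show that fair $k$-median with two groups is essentially as hard as uniform capacitated $k$-median. They also prove $n^{1-\epsilon}$-hardness for pairwise fairness with overlapping groups. We know of no published polynomial inapproximability result for a fixed number of disjoint groups. For comparison, unconstrained $k$-means in the plane has a polynomial-time approximation scheme (Cohen-Addad et al., 2016; Friggstad et al., 2016).

## 2 Notation and preliminaries

Let $X$ be a multiset of $n$ points in a metric space $(\Omega,d)$, which is either Euclidean or finite and given explicitly. The points are partitioned into groups $X_1,\dots,X_\ell$ with rational bounds $0\le\alpha_h\le\beta_h\le1$. A set $C\subseteq X$ is *fair* if
$$\alpha_h|C|\le |C\cap X_h|\le\beta_h|C|\qquad\text{for all }h\in[\ell]:=\{1,\dots,\ell\}.$$
Disjoint unions of fair sets are fair. Hence a partition into fair sets exists if and only if $X$ is fair, which we assume.

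A *fair clustering* is such a partition together with a center $c_i\in\Omega$ for each part $C_i$. Its cost is $\sum_i\sum_{p\in C_i}d(p,c_i)^z$, and $\mathrm{OPT}$ is the least cost with at most $k$ parts. A map from $X$ to a set of centers is a *fair assignment* if all its preimages are fair. The exponent $z>1$ is a fixed rational number, and constants in $O(\cdot)$ may depend on it.

### 2.1 Two algorithmic tools

**Fact 2.1** (Gupta and Tangwongsan, 2008). *One can find in polynomial time a set $F$ of at most $k$ data locations for which $\sum_{p}d(p,F)^z$ is within a constant factor of its minimum over all such sets.*

Replacing a center by its nearest data location at most doubles its distance to each data point. The set $F$ therefore satisfies $\sum_p d(p,F)^z=O(\mathrm{OPT})$.

**Fact 2.2** (Dai et al., 2022, Section 3.4 and Lemma 3.4). *Suppose that the points are located at a set $F$ of nodes of an edge-weighted tree with $O(n)$ nodes. A fair assignment to $F$ that minimizes the sum of tree distances can be found in $n^{O(\ell)}$ arithmetic operations.*

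Fact 2.2 applies to ultrametrics on $F$, since every finite ultrametric is the metric on the leaves of such a tree.

### 2.2 A scheduling problem

A *scheduling instance* has $I$ jobs and $J$ machines. Job $i$ has a size $w_i\in\{1,2\}$ and a set $S_i\subseteq[J]$ of admissible machines, and $\sum_i w_i=2J$. The instance is *solvable* if one can choose $\sigma(i)\in S_i$ for every $i$ so that each machine has load at most 2. Every load is then exactly 2.

Deciding solvability is NP-hard (Lenstra et al., 1990). To control sizes, we use the following form of the reduction, which is in the style of Ebenlendr et al. (2014).

**Lemma 2.1.** *From a 3-CNF formula with $m$ clauses, one can build in polynomial time a scheduling instance with $I,J=O(m)$ that is solvable if and only if the formula is satisfiable.*

Under the exponential time hypothesis (ETH), satisfiability of such formulas cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001).

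## 3 Grid instances and a tree-based algorithm

### 3.1 The fairness bounds

Fix an integer $L\ge2$ and let $q=2\lceil L^z\rceil+6$. We use the following four groups.

| Group | Lower bound | Upper bound |
|---|---|---|
| gray | $1-4/(4q-1)$ | $1-1/q$ |
| red | $0$ | $3/(6q-1)$ |
| green | $0$ | $1/(2q)$ |
| blue | $0$ | $1$ |

We call red, green and blue points *rare*. For a set with $s$ points, of which $t$ are rare, the gray bounds are equivalent to
$$qt-t/4\;\le\; s\;\le\; qt. \tag{1}$$
The next lemma describes all the fair sets that we need.

**Lemma 3.1.** *Let $t\in\{1,2,4,6\}$, and let $C$ be a fair set with $\big||C|-qt\big|<q/2$. Then $C$ has exactly $t$ rare points and satisfies one row of the table below. Conversely, a set that has the size and exactly the three counts listed in a row is fair.*

| $t$ | size | red at most | green at most | blue at least |
|---|---|---|---|---|
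| 1 | $q$ | 0 | 0 | 1 |
| 2 | $2q$ | 1 | 1 | 0 |
| 4 | $4q$ | 2 | 2 | 0 |
| 4 | $4q-1$ | 1 | 1 | 2 |
| 6 | $6q$ | 3 | 3 | 0 |
| 6 | $6q-1$ | 3 | 2 | 1 |

We call the sets of sizes $4q-1$ and $6q-1$ *short*. Becoming short always removes one green slot. It creates a need for two blue points when $t=4$, and for one when $t=6$. These two cases will encode the two job sizes.

### 3.2 The grid instance

Fix a scheduling instance. Each job receives a row of integer points in the plane, and each machine receives a column:
$$\text{row } i=\{(x,iL):0\le x\le JL\},\qquad \text{column } j=\{(jL,y):0\le y\le IL\}.$$
These integer points are the *sites*, and $k$ is their number. The crossing $(jL,iL)$ is a *junction* if $j\in S_i$. Each site $v$ has a *type* $t_v$:

- A junction in row $i$ has type 4 if $w_i=2$, and type 6 if $w_i=1$.
- Every other site in a row has type 2.
- Every site that lies in no row has type 1.

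The data set $X$ is built in three steps.

1. At each site $v$, place $(q-1)t_v$ gray points. Add one blue point if $t_v=1$. Otherwise add $t_v/2$ red and $t_v/2$ green points.
2. At the left end $(0,iL)$ of each row, delete one gray point, one green point and $w_i-1$ red points.
3. At the bottom $(jL,0)$ of each column, add two blue points.

In the intended solution, each row repairs its left end by making one of its junctions short. That junction then draws $w_i$ blue points from its column.

### 3.3 The algorithm

The algorithm replaces $d$ on a set $F$ of at most $k$ centers by a random ultrametric. It uses the random partition of Calinescu et al. (2005), with the analysis of Fakcharoenphol et al. (2004). Before partitioning, it contracts very short distances, a device that goes back to Bartal (1996). We let the contraction threshold depend on the local number of points, which avoids a logarithmic loss.

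**Algorithm 1** (Partition of $F$ at scale $\rho$).

1. For $x\in F$, let $\nu(x)=|\{y\in F:d(x,y)\le\rho\}|$.
2. Call a pair $\{x,y\}$ *negligible* if $d(x,y)\le\rho/(4\max\{\nu(x),\nu(y)\})$.
3. Give negligible pairs length 0 and all other pairs length $d(x,y)$. Let $d_\rho$ be the resulting shortest-path distance.
4. Independently draw $R$ uniformly from $[2\rho,3\rho]$ and a uniformly random order of $F$.
5. Label each $x$ by the first $f$ in this order with $d_\rho(f,x)\le R$. Return the partition into label classes.

**Algorithm 2** (Fair clustering).

1. Compute $F$ by Fact 2.1, and let $\pi(p)$ be a point of $F$ nearest to $p$. If $|F|=1$, return a single cluster with that center.
2. Let $i_0$ be the largest integer for which $13\cdot2^{i_0}$ is smaller than all distances between distinct points of $F$. Let $i_1$ be the least integer with $2^{i_1}\ge4k\operatorname{diam}(F)$.
3. Run Algorithm 1 at the scales $\rho=2^i$ for $i_0\le i\le i_1$. For $x\neq y$, put $u(x,y)=26\rho$, where $\rho$ is the largest scale that separates $x$ from $y$. Put $u(x,x)=0$.
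4. Obtain $\bar u$ from $u^z$ by rounding its positive values up to powers of two.
5. Use Fact 2.2 to find a fair assignment $\phi:X\to F$ that minimizes $\sum_p\bar u(\pi(p),\phi(p))$. Return $\phi$.

### 3.4 Comments on the algorithm

**Feasibility.** The output is fair and uses at most $k$ centers for every outcome of the random choices. Only its cost is random.

**Computational complexity.** The number of scales is polynomial in the input length. The running time is therefore $n^{O(\ell)}$ times a polynomial in that length. Irrational Euclidean distances on $F$ can first be replaced by a rational metric within a factor of two.

## 4 Analysis

We first state the lower and upper bounds, then discuss their consequences, and finally prove them.

### 4.1 Approximability results

**Theorem 4.1** (Lower bound). *Fix $z>1$, and consider instances in the Euclidean plane with four disjoint groups.*

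1. *For every $\epsilon\in(0,z-1)$, it is NP-hard to find a fair clustering of cost at most $k^{z-1-\epsilon}\,\mathrm{OPT}$.*
2. *Under ETH, no polynomial-time algorithm achieves the ratio $k^{z-1}/(\log k)^{2z+1}$ for all large $k$.*

*Both statements hold even if the algorithm may use any number of clusters, while $\mathrm{OPT}$ is the optimum with $k$ clusters.*

**Theorem 4.2** (Upper bound). *Fix $z>1$. For every metric and all bounds, Algorithm 2 returns a fair clustering with at most $k$ clusters and expected cost $O(k^{z-1})\,\mathrm{OPT}$. The implied constant depends only on $z$.*

### 4.2 Discussion

Together, the two theorems determine the optimal exponent.

**Corollary 4.1.** *Fix $\ell\ge4$ and $z>1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a randomized polynomial-time $O(k^c)$-approximation exists if and only if $c\ge z-1$. For $k$-means, the optimal exponent is 1.*

For $\ell>4$, one simply splits the blue group into several unconstrained groups. The only positive lower bound in Section 3.1 is the gray one, and one more group removes it.

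**Corollary 4.2.** *Theorem 4.1 also holds for five disjoint groups whose lower bounds are all zero.*

Our instances have $n=O(k^{z+1})$. In terms of $n$, the hardness factor is thus $n^{(z-1)/(z+1)-\epsilon}$, which is $n^{1/3-\epsilon}$ for $k$-means.

Coincident points are not essential. By Minkowski's inequality, moving each point by at most $1/n$ changes the $z$-th root of any cost by at most 1. This affects the gap proved below only by a constant factor.

*Remark.* The plane cannot be replaced by the line. On the line, suppose that two points of one group are assigned to centers in the opposite order. Exchanging their assignments preserves fairness and does not increase the cost. Hence some optimal clustering cuts each sorted group into consecutive runs. For fixed $\ell$, a dynamic program over the at most $(n+1)^\ell$ vectors of prefix lengths then solves fair $k$-means exactly.

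### 4.3 Proof of Theorems 4.1 and 4.2

The argument has three parts.

1. A solvable scheduling instance gives a grid instance whose optimum is linear in $L$ (Lemmas 4.1 and 4.2).
2. A fair clustering of cost below $(L/2)^z$ has one nearly intact cluster at each site (Lemma 4.3), and its short clusters encode a schedule.
3. The ultrametric in Algorithm 2 stretches $z$-th powers by $O(k^{z-1})$ in expectation (Lemmas 4.4 and 4.5).

#### 4.3.1 Proof of Theorem 4.1

Let $T=\sum_v t_v$. The first lemma shows that the grid instance is feasible, whether or not the scheduling instance is solvable.

**Lemma 4.1.** *The set $X$ is fair. It has $T$ rare points and $n=qT-I$ points in total. Moreover, $L\le k\le3IJL$ and $n\le 6qk=O(k^{z+1})$.*

The next lemma is obtained by relaying points, as in Example 1.1.

**Lemma 4.2.** *If the scheduling instance is solvable, then $\mathrm{OPT}\le4^{z+1}IJL$.*

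In the other direction, a cheap clustering can move neither many points nor any single point far.

**Lemma 4.3.** *Suppose that $X$ has a fair clustering of cost less than $(L/2)^z$, with any number of clusters and arbitrary centers in the plane. Then there is a fair assignment to the sites with the following two properties.*

1. *Every point is assigned to a site at distance less than $L$.*
2. *The set $C_v$ assigned to each site $v$ satisfies $\big||C_v|-qt_v\big|<q/2$.*

We show that such an assignment yields a schedule. Lemma 3.1 applies to every $C_v$. Thus $C_v$ either has size $qt_v$ or is short, and only junctions can be short. Since the sizes add up to $qT-I$, exactly $I$ clusters are short.

*Rows.* A green point of row $i$ cannot be assigned to another row, because other rows are at distance at least $L$. It cannot be assigned to a site of type 1 either, by Lemma 3.1. So it stays in row $i$. If that row has $e_i$ short clusters, then counting green points and green slots gives
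$$\sum_{v\in\text{row }i}\frac{t_v}{2}-1\;\le\;\sum_{v\in\text{row }i}\frac{t_v}{2}-e_i .$$
Hence $e_i\le1$. As $\sum_ie_i=I$, every row has exactly one short cluster. Let $\sigma(i)$ be its column. This cluster is at a junction, so $\sigma(i)\in S_i$.

*Columns.* All blue points lie on columns, and distinct columns are at distance at least $L$. The clusters at the sites of column $j$ therefore contain only blue points of column $j$. This column has one blue point for each of its sites of type 1, and two more. By Lemma 3.1, each site of type 1 takes one blue point, and a short junction in row $i$ takes at least $w_i$. It follows that
$$\sum_{i:\,\sigma(i)=j}w_i\le2 .$$

So $\sigma$ solves the scheduling instance. Consequently, if the instance is not solvable, every fair clustering costs at least $(L/2)^z$. Using $L\ge k/(3IJ)$, the ratio between this bound and that of Lemma 4.2 is
$$\frac{(L/2)^z}{4^{z+1}IJL}=\frac{L^{z-1}}{4\cdot8^z\,IJ}\;\ge\;\frac{k^{z-1}}{(32\,IJ)^z}. \tag{2}$$
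An algorithm with a smaller ratio returns a clustering of cost below $(L/2)^z$ exactly when the scheduling instance is solvable. By Lemma 2.1, it decides satisfiability.

For the first statement, take $L=(32IJ)^{\lceil z/\epsilon\rceil+1}$. The grid instance has polynomial size, and $k^\epsilon\ge L^\epsilon>(32IJ)^z$. So $k^{z-1-\epsilon}$ is smaller than the right side of (2).

For the second statement, start from a formula with $m$ clauses and take $L=2^{\lceil m/\log_2m\rceil}$. The grid instance has size $2^{o(m)}$. Also, $(32IJ)^z=O(m^{2z})$ and $\log k=\Omega(m/\log m)$. For large $m$, the ratio $k^{z-1}/(\log k)^{2z+1}$ is therefore smaller than the right side of (2). A polynomial-time algorithm with this ratio would contradict ETH. ∎

#### 4.3.2 Proof of Theorem 4.2

We first describe what happens at one scale.

**Lemma 4.4.** *Every part returned by Algorithm 1 has $d$-diameter at most $13\rho$. Let $x\ne y$ and $\delta=d(x,y)$. If $\rho\ge4k\delta$, then $x$ and $y$ are never separated. If $\delta\le\rho<4k\delta$, then they are separated with probability at most $(\delta/\rho)\ln(4k\delta/\rho)$.*

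The logarithm is bounded at the largest relevant scales, and these scales dominate when $z>1$.

**Lemma 4.5.** *The function $u$ in Algorithm 2 is an ultrametric with $u\ge d$, and $\mathbb E\,[u(x,y)^z]=O(k^{z-1})\,d(x,y)^z$ for all $x,y\in F$.*

Taking powers and rounding up preserve the ultrametric inequality. Hence $\bar u$ is an ultrametric, and Step 5 of Algorithm 2 is valid.

Fix an optimal fair clustering, and let $c(p)$ be the center of the cluster containing $p$. Let $\phi^*(p)$ be the point of $F$ nearest to $c(p)$, with ties broken by a fixed order. The preimages of $\phi^*$ are unions of optimal clusters, so $\phi^*$ is fair. Moreover,
$$d(\pi(p),\phi^*(p))\le2\,d(\pi(p),c(p))\le2\,d(p,\pi(p))+2\,d(p,c(p)).$$
By Fact 2.1, this gives $\sum_pd(\pi(p),\phi^*(p))^z=O(\mathrm{OPT})$. The minimality of $\phi$ implies
$$\sum_pd(\pi(p),\phi(p))^z\le\sum_p\bar u(\pi(p),\phi(p))\le\sum_p\bar u(\pi(p),\phi^*(p))\le2\sum_pu(\pi(p),\phi^*(p))^z .$$
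The map $\phi^*$ does not depend on the random partitions. By Lemma 4.5, the right side has expectation $O(k^{z-1})\,\mathrm{OPT}$. The theorem follows by summing
$$d(p,\phi(p))^z\le2^{z-1}\big(d(p,\pi(p))^z+d(\pi(p),\phi(p))^z\big)$$
over all points $p$. ∎

## 5 Conclusion

For any fixed number $\ell\ge4$ of disjoint groups and any $z>1$, the best polynomial-time ratio for fair clustering is $k^{z-1}$ up to lower-order factors. Thus, the logarithmic ratio for $k$-median extends to no higher power, and the additive violations in constant-factor algorithms for fair $k$-means cannot be removed. Three limitations remain.

**The number of groups.** We use both red and green so that one missing point can create a need for two blue points. Our lower bound does not cover two or three groups.

**The size of the bounds.** The red and green upper bounds are of order $L^{-z}$, and the gray interval is narrow. Our lower bound does not cover bounds that are fixed independently of the instance, or models in which every group must appear in every cluster.

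**The $k$-center objective.** Lemma 4.3 relies on the high cost of moving many points over a short distance. Such moves are cheap for $k$-center, so the reduction does not apply to it.

# Supplement

## A Proofs of the lemmas in Sections 2 and 3

### A.1 Proof of Lemma 2.1

Replace every occurrence of a variable by a new variable. Tie the copies of each original variable together by a cycle of implications. The new formula is equisatisfiable with the old one. It has $N\le3m$ variables and $M=m+N\le2N$ clauses, and each literal occurs in at most two clauses.

Create one machine for each of the $2N$ literals, and create the following jobs:

- For each variable, a job of size 2 that is admissible on its two literals.
- For each clause, a job of size 1 that is admissible on its literals.
- A further $2N-M$ jobs of size 1 that are admissible everywhere.

Then $I=3N$, $J=2N$, and the sizes add up to $4N=2J$.

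Given a satisfying assignment, put each variable job on the false literal and each clause job on a true literal. No load exceeds 2, and the further jobs fill the remaining space. Conversely, given a schedule, declare false each literal that holds a variable job. Its machine is full, so every clause job sits on a true literal. ∎

### A.2 Proof of Lemma 3.1

Let $s=|C|$, and let $t'$ be the number of rare points in $C$. By (1), $t'\ge s/q>t-1/2$. Since $t\le6$ and $q\ge4$, we also have
$$t'\le\frac{4s}{4q-1}<t+\frac{t+2q}{4q-1}\le t+1. \tag{3}$$
Hence $t'=t$. By (1), the integer $qt-s$ lies in $[0,t/4]$, which leaves the six listed sizes.

The red and green entries of the table are $\lfloor3s/(6q-1)\rfloor$ and $\lfloor s/(2q)\rfloor$. In particular, $3s/(6q-1)$ equals $2-1/(6q-1)$ at $s=4q-1$ and equals $3$ at $s=6q-1$. The blue entry is $t$ minus the other two. Conversely, the counts in each row satisfy (1) and the red and green bounds. ∎

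## B Proofs of the lemmas and of Corollary 4.2 in Section 4

### B.1 Proof of Lemma 4.1

Step 1 of the construction places $qT$ points, of which $T$ are rare. Steps 2 and 3 delete $I$ gray points, delete $\sum_iw_i=2J$ rare points, and add $2J$ rare points. This gives the stated counts.

Every row has at least three sites, each of type at least 2. So $T\ge4I$, and $X$ satisfies (1). At least $I$ sites have type 1. The numbers of red and of green points are therefore each at most
$$\frac{T-I}{2}\le\frac{n}{2q}\le\frac{3n}{6q-1}.$$
Hence $X$ is fair.

Finally, $L\le k\le I(JL+1)+J(IL+1)\le3IJL$. Also $n\le qT\le6qk$, where $q=O(L^z)=O(k^z)$. ∎

### B.2 Proof of Lemma 4.2

Let $\sigma$ be a schedule. Open a center at every site, and start with each point assigned to its own site.

In row $i$, each site $(x,iL)$ with $1\le x\le\sigma(i)L$ passes one gray point, one green point and $w_i-1$ red points of its own to its left neighbor. The left end recovers the counts deleted in Step 2, and the junction $(\sigma(i)L,iL)$ loses these counts. All other counts are unchanged. Each of these points travels distance 1, so the total cost over all rows is at most $3IJL$.

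Next, the chosen junction in row $i$ must receive $w_i$ blue points. Since every load is 2, each column must make exactly two deliveries of one point. To make a delivery, each site of type 1 in the column below the target junction passes one of its current blue points to the next site of type 1 above it. The highest of these sites passes its point to the junction instead. This removes one blue point from the bottom site, adds one to the junction, and changes no other count.

Each pass has length at most 2. Over both deliveries, a blue point thus travels at most 4. A column has $I(L-1)+3\le2IL$ blue points, so the total cost over all columns is at most $2\cdot4^zIJL$.

The chosen junction in row $i$ now has red, green and blue counts $(1,1,2)$ and size $4q-1$ if $w_i=2$. It has counts $(3,2,1)$ and size $6q-1$ if $w_i=1$. Every other site has the counts it received in Step 1 of the construction. All clusters are fair by Lemma 3.1, and the cost is at most $(3+2\cdot4^z)IJL\le4^{z+1}IJL$. ∎

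### B.3 Proof of Lemma 4.3

Move each center $c$ to a nearest site $v$. Every data point $p$ lies at a site, so
$$d(p,v)\le d(p,c)+d(c,v)\le2\,d(p,c).$$
Merge the clusters that now share a site. The result is a fair assignment to the sites of cost less than $L^z$, which gives the first property.

Distinct sites are at distance at least 1. Hence fewer than $L^z$ points are assigned away from their own sites. The number of points located at $v$ differs from $qt_v$ by at most 3. Therefore, $\big||C_v|-qt_v\big|<L^z+3\le q/2$. ∎

### B.4 Proof of Lemma 4.4

Clearly $d_\rho\le d$. We first show that
$$d(x,y)\le2\,d_\rho(x,y)+\rho/2. \tag{4}$$
Take a simple shortest path from $x$ to $y$ under the modified lengths, and cut it into consecutive segments. A segment that starts at $v$ ends at the first later vertex whose $d$-distance from $v$ exceeds $\rho/2$. A final, incomplete segment has endpoints at $d$-distance at most $\rho/2$.

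Consider a complete segment that starts at $v$. Let $j$ be the number of points of $F$ within $d$-distance $\rho/2$ of $v$. Every edge of the segment starts at one of these points, so there are at most $j$ edges. Each such starting point $v'$ has $\nu(v')\ge j$. The negligible edges of the segment therefore have total $d$-length at most $j\cdot\rho/(4j)=\rho/4$.

If the endpoints of this segment are at $d$-distance $D>\rho/2$, then its modified length is at least $D-\rho/4\ge D/2$. Summing over the segments proves (4). Every part has $d_\rho$-diameter at most $6\rho$, so its $d$-diameter is at most $13\rho$.

A negligible pair has $d_\rho$-distance zero and is never separated. Since $\nu\le k$, this includes every pair with $\rho\ge4k\delta$.

Now suppose that $\delta\le\rho$ and that the pair is not negligible. Assume without loss of generality that $\nu(x)\ge\nu(y)$, so that $\nu(x)>\rho/(4\delta)$. List $F$ as $f_1,f_2,\dots$ in nondecreasing order of
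$$a_i=\min\{d_\rho(f_i,x),\,d_\rho(f_i,y)\},$$
and let $b_i\le a_i+\delta$ be the corresponding maximum.

Let $f_i$ be the first point in the random order with $a_i\le R$. It precedes $f_1,\dots,f_{i-1}$ in that order, and the pair is separated only if $R\in[a_i,b_i)$. For a fixed $i$, these two events are independent and have joint probability at most $\delta/(\rho i)$. If $i\le\nu(x)$, then $a_i\le\rho$ and $b_i\le2\rho\le R$, so the second event is impossible. The separation probability is thus at most
$$\frac{\delta}{\rho}\sum_{i=\nu(x)+1}^{k}\frac1i\;\le\;\frac{\delta}{\rho}\ln\frac{k}{\nu(x)}\;\le\;\frac{\delta}{\rho}\ln\frac{4k\delta}{\rho}.\qquad∎$$

### B.5 Proof of Lemma 4.5

By Lemma 4.4, the smallest scale separates every pair and the largest separates none. In particular, $u$ is well defined.

A partition that separates $x$ from $y$ separates any third point from at least one of them. Hence $u$ is an ultrametric. If $\rho$ is the largest scale that separates $x$ from $y$, then they share a part at scale $2\rho$. So $d(x,y)\le26\rho=u(x,y)$.

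Let $\delta=d(x,y)$. Summing over powers of two $\rho$, Lemma 4.4 gives
$$26^{-z}\,\mathbb E\,[u(x,y)^z]\le\sum_{\rho<\delta}\rho^z+\delta\sum_{\delta\le\rho<4k\delta}\rho^{z-1}\ln\frac{4k\delta}{\rho}.$$
The first sum is at most $2\delta^z$. For each integer $j\ge0$, exactly one power of two satisfies $2^{-j-1}\le\rho/(4k\delta)<2^{-j}$. The second term is therefore at most
$$(4k)^{z-1}\delta^z\sum_{j\ge0}(j+1)\,2^{-j(z-1)}.$$
This series converges because $z>1$. ∎

### B.6 Proof of Corollary 4.2

At each site $v$, recolor $t_v$ of the gray points yellow. Set all lower bounds to zero. Give yellow the upper bound $4/(4q-1)$ and gray the upper bound $1-2/q$, and keep the other upper bounds. We still call only red, green and blue points rare.

For a set with $s$ points, of which $t$ are rare and another $t$ are yellow, the two new bounds are equivalent to (1). Hence $X$ is still fair. The assignment of Lemma 4.2 also remains fair, with all yellow points left in place.

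The proof of Lemma 4.3 does not use the values of the bounds. A fair clustering of cost below $(L/2)^z$ therefore again gives fair clusters $C_v$ with both of its properties.

By the calculation in (3), $C_v$ has at most $t_v$ yellow points. There are $T$ yellow points in total, so it has exactly $t_v$. The gray bound forces $C_v$ to have at least $2|C_v|/q>2t_v-1$ non-gray points, and hence at least $2t_v$. There are $2T$ non-gray points in total, so it has exactly $2t_v$.

Thus $C_v$ has $t_v$ rare and $t_v$ yellow points, and it satisfies (1). After yellow is recolored gray, the assignment is fair for the original four groups. The rest of the proof of Theorem 4.1 applies unchanged. ∎
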